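# When Can Instrumental Variable Inference with Weak and Few Clusters Be Both Robust and Efficient?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider instrumental variable inference with a fixed number of large clusters and unknown within-cluster dependence. We ask whether a test can be robust to weak identification and efficient under strong identification, as the score and conditional likelihood ratio tests are when covariances can be estimated. We characterize all similar tests in the Gaussian cluster-level experiment, and all sign-change tests that a robust test can reproduce under strong identification. Given a linear working model for the cluster-level first stages, a robust and efficient one-sided test exists if and only if no cluster has leverage one in that model. A two-sided one exists if and only if at most one cluster does. In particular, no such test exists when instrument strength varies freely across clusters, even if its sign is known and the variation is arbitrarily small. We derive the attainable power envelope that replaces the classical one. We also give a wild bootstrap score test for instrumental variable quantile regression that controls size at any identification strength and reproduces the oracle test when the first stage is common to the clusters.

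## 1 Introduction

Instrumental variable (IV) regressions, including the IV quantile regression (IVQR) of Chernozhukov and Hansen (2006), are often run on a handful of large clusters whose first stages differ. For this setting, Wang and Zhang (2024b, hereafter WZ) offer two kinds of gradient wild bootstrap tests. Their studentized Wald test has power whatever the signs of the first stages, but it requires strong identification. Their Anderson–Rubin (AR) test is valid without identification, but its bootstrap treats the instruments as given. When covariances can be estimated there is no need to choose: the score (LM) and conditional likelihood ratio (CLR) tests are robust, and they are efficient whenever the concentration parameter diverges (Moreira, 2003; Kleibergen, 2005; Andrews and Guggenberger, 2019).

Two difficulties stand in the way of such a test with few clusters. First, the LM and CLR tests remove from the estimated first stage its projection on the score. This requires a long-run covariance, which cannot be estimated consistently in a large cluster (Kojevnikov and Song, 2023). Second, the wild bootstrap does not avoid the problem. Changing the sign of a cluster's score should also move its estimated first stage, by an unknown amount.

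This paper determines what remains possible. Call a component of the first stage *private* if it can vary in one cluster while all other clusters stay fixed, and call the remainder *shared*. The shared part can be learned at no asymptotic cost. The private part is subject to an exact restriction: a robust test that is not conservative under strong identification must satisfy a wild bootstrap identity for every way in which sign changes might move the private components.

This restriction is necessary and sufficient (Theorem 3.2). It yields a leverage criterion for the existence of a robust and efficient test (Theorem 3.3) and an attainable power envelope (Theorem 3.4). The same identity characterizes similar tests and shows that the wild bootstrap AR test has an exact optimality property (Theorem 3.1). Theorems 3.5 and 3.6 give tests whose validity requires nothing of the first-stage estimator's distribution.

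The paper connects three literatures. The first concerns inference with few clusters (Ibragimov and Müller, 2010; Canay, Romano and Shaikh, 2017; Canay, Santos and Shaikh, 2021). The closest papers are WZ and Wang and Zhang (2024a). The latter establishes validity of bootstrap LM and quasi-CLR tests when at least one cluster is strongly identified. To our knowledge, it was not known whether some other construction could be both robust and efficient.

The second concerns optimality under weak identification. Moreira (2003, 2009), Andrews, Moreira and Stock (2006), and Andrews and Mikusheva (2016) study similar tests when the covariance is known or estimable. The permutation, sign-invariance and cluster jackknife score tests of Tuvaandorj (2021), Boot and Ligtenberg (2023) and Ligtenberg (2023) need a growing number of independent units. Abadie, Gu and Shen (2024) obtain efficiency gains from group-specific first stages with independent observations. Our results limit such gains when the groups are the clusters.

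The third concerns randomization and sample splitting. Optimal sign-change tests go back to Lehmann and Stein (1949). Our bootstrap combines split-sample IV (Angrist and Krueger, 1995) with comparison arguments like those of Barber, Candès, Ramdas and Tibshirani (2021) and Guan (2024). Our two existence proofs check the stability of an estimate before using it, in the spirit of Dwork and Lei (2009). Our identity has the same form as the consistency condition for classical processes without causal order in Baumeler and Wolf (2016).

Section 2 describes the model and the bootstrap procedure. Section 3 states the assumptions and results. The proofs are in the appendices.

**Notation.** Let $[J]=\{1,\dots,J\}$, $\mathbb S=(\mathbf R^k)^J$ and $\mathbf G=\{-1,1\}^J$, with identity $\iota$. For $s\in\mathbb S$ and $g\in\mathbf G$, write $gs=(g_js_j)_{j\in[J]}$, $g_A=\prod_{j\in A}g_j$ and $\operatorname{Av}_g=2^{-J}\sum_{g\in\mathbf G}$. Orthogonal projection on a subspace $M$ is $P_M$. "Almost every" (a.e.) refers to Lebesgue measure on the subspace in question, which is a unit mass if the subspace is $\{0\}$. The vectors $N,N'$ are independent standard normal in $\mathbb S$, and $F_N$ is the standard normal distribution function. The level is $\alpha\in(0,1/2]$.

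## 2 Setup, Efficiency, and Inference Procedure

### 2.1 Setup

Cluster $j\in[J]$ has $n_j$ units, and $n=\sum_jn_j$. At a given quantile $\tau$, the IVQR model is
$$\mathbb P(y_{i,j}\le X_{i,j}\beta+W_{i,j}^\top\gamma\mid W_{i,j},Z_{i,j})=\tau .\tag{1}$$
We test $\mathcal H_0:\Delta=0$, where $\Delta=\beta-\beta_0$ is scalar.

We study optimality in the experiment that consists of a score $S_j\in\mathbf R^k$ and a first-stage estimate $D_j\in\mathbf R^k$ from each cluster:
$$\begin{pmatrix}S_j\\ D_j\end{pmatrix}\sim\mathcal N\left(\begin{pmatrix}\Delta\pi_j\\ \pi_j\end{pmatrix},\Omega_j\right),\quad\text{independently over }j\in[J].\tag{2}$$
The first stage $\pi\in\mathbb S$ and the positive definite matrices $\Omega_j$ are unknown. We write $\mathbb E_{\Delta,\pi,\Omega}$ for expectations. A test is a measurable function $\varphi(S,D)\in[0,1]$.

**Remark 2.1.** Experiment (2) is an exact submodel of (1) with $\tau=1/2$ and no controls. Take bounded nonrandom $n_j\times k$ instrument matrices $Z_j$ such that $H_j=Z_j/\sqrt{n_j}$ has orthonormal columns. With independent standard normal vectors $e_j,\tilde e_j$, put
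$$X_j=H_jD_j+(I-H_jH_j^\top)e_j,\qquad y_j-X_j\beta_0=H_jS_j+(I-H_jH_j^\top)\tilde e_j .$$
Then $y_j-X_j\beta$ is centered Gaussian, so (1) holds. The first-stage coefficient is $\pi_j/\sqrt{n_j}$, and covariances between distinct units are $O(1/n_j)$, as in the local common shock model of Kojevnikov and Song (2023). The data amount to $(S,D)$ and independent noise with a known law. Our impossibility results therefore apply to all tests based on the individual observations.

### 2.2 Robustness and Efficiency

A *sign-change test* is a function $\psi:\mathbb S\to[0,1]$ with $\operatorname{Av}_g\psi(gs)=\alpha$ for a.e. $s$. The sign-change test *based on* a statistic $T$ rejects when $T(s)$ is among the largest of the values $T(gs)$. It randomizes at the critical value so that the identity holds for every $s$.

The *oracle tests* $\psi^+(\cdot,\pi)$ and $\psi^\pm(\cdot,\pi)$ are based on $\pi^\top s$ and $|\pi^\top s|$. By Lemma G.1, the similar tests based on $S$ are exactly the sign-change tests. Among them, the oracle tests are the best one-sided and two-sided tests against $S\sim\mathcal N(\mu\pi,I)$. Any other working covariance for the scores reduces to $I$ by a linear transformation within each cluster.

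Fixed $\pi$ in (2) represents weak identification. Strong identification and local alternatives are represented by the parameters $(\mu/\lambda_n,\lambda_n\pi,\Omega)$ with $\lambda_n\to\infty$. We call a sequence of tests $\{\varphi_n\}$:

- *robust on* $U\subset\mathbb S$ if $\limsup_n\mathbb E_{0,\pi,\Omega}\varphi_n\le\alpha$ for all $\pi\in U$ and all $\Omega$;
- *exact at* $\pi$ if $\mathbb E_{0,\lambda_n\pi,\Omega}\varphi_n\to\alpha$ for all $\Omega$ and all $\lambda_n\to\infty$;
- *equivalent to $\psi$ at* $\pi$ if $\mathbb E_{\mu/\lambda_n,\lambda_n\pi,\Omega}|\varphi_n(S,D)-\psi(S,\pi)|\to0$ for all $\mu$, all $\Omega$ and all $\lambda_n\to\infty$;
- *one-sided efficient at* $\pi$ if it is exact at $\pi$ and $\mathbb E_{\mu/\lambda_n,\lambda_n\pi,I}\varphi_n\to\mathbb E\psi^+(\mu\pi+N,\pi)$ for all $\mu>0$ and all $\lambda_n\to\infty$.

*Two-sided efficiency* is defined likewise, with $\psi^\pm$ and with power averaged over $\pm\mu$. A single test is identified with the constant sequence. It has *level $\alpha$* if $\mathbb E_{0,\pi,\Omega}\varphi\le\alpha$ for all $\pi\in\mathbb S$ and all $\Omega$. It is *similar* if equality always holds.

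### 2.3 Split-Sample Wild Bootstrap Inference

In model (1), let $\hat\Phi_{i,j}\in\mathbf R^k$ be the instruments of WZ, $\hat\gamma^r$ their null-restricted estimator, and $r_n$ the convergence rate of the score. Define
$$\hat S_j=\frac{r_n}{n}\sum_{i=1}^{n_j}\big(\tau-1\{y_{i,j}\le X_{i,j}\beta_0+W_{i,j}^\top\hat\gamma^r\}\big)\hat\Phi_{i,j}.$$
The following test does not depend on the factor $r_n/n$.

**Step 1.** Choose in advance $\mathbf H=\mathbf G$ or $\mathbf H=\{g:g_1=1\}$, and a nonempty family $\mathcal A$ of nonempty subsets of $[J]$. For each $A\in\mathcal A$, compute a unit vector of weights $\hat w^A\in\mathbb S$ by any method that uses only the raw data of the clusters in $A$.

**Step 2.** For $g\in\mathbf H$, with $\min\emptyset=\infty$, compute
$$LM^*(g)=\min\big\{|(\hat w^A)^\top g\hat S|:\ A\in\mathcal A,\ g_j=1\text{ for all }j\in A\big\}.$$

**Step 3.** With a small tolerance $\varepsilon_n>0$ for near ties, reject if
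$$\hat p=|\mathbf H|^{-1}\,\#\{g\in\mathbf H:\ LM^*(g)\ge LM^*(\iota)-\varepsilon_n\|\hat S\|\}\le\alpha .$$

**Remark 2.2.** Each draw takes its weights from clusters whose signs it leaves unchanged. It therefore never needs to know how a first-stage estimate responds to a sign change.

## 3 Assumptions and Asymptotic Results

### 3.1 Main Assumptions

**Assumption 1.** The working model $M$ is a linear subspace of $\mathbb S$, and for each $j$ some $\pi\in M$ has $\pi_j\ne0$. The set $U$ is a nonempty convex cone that is open in $M$.

The *private space* of cluster $j$ is
$$L_j=\{v\in\mathbf R^k:\ (0,\dots,0,v,0,\dots,0)\in M,\text{ with }v\text{ in block }j\}.$$
Put $L=\prod_jL_j\subset M$, and let $C=M\cap L^\perp$ be the *shared space*. We say that cluster $j$ has *leverage one* if $L_j\neq\{0\}$. Equivalently, the $j$-th diagonal block of $P_M$ has the eigenvalue one.

The next assumption is used only for the bootstrap in Section 2.3. Let $Y_{n,j}$ denote the data of cluster $j$.

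**Assumption 2.** Under $\mathcal H_0$ there are $\mathcal Z_{n,j}\sim\mathcal N(0,\Sigma_j)$, with $\Sigma_j$ positive definite, such that the pairs $(\mathcal Z_{n,j},Y_{n,j})$ are independent over $j$ and $\|\hat S-\mathcal Z_n\|=o_p(\varepsilon_n)$. The sequence $\varepsilon_n$ is bounded.

**Remark 3.1.** Under their Assumptions 1–3, WZ show in the proof of their Theorem 3.4 that $\hat S_j$ is within $o_p(1)$ of an asymptotically normal function of $Y_{n,j}$. If the clusters are independent, each of these functions can be coupled separately to its limit. Assumption 2 then holds for any fixed tolerance, and for one that vanishes slowly enough. No identification condition is involved.

### 3.2 Examples

**Example 1 (Heterogeneous IV strength).** If the first stages are unrestricted, as in WZ, then $M=L=\mathbb S$ and every cluster has leverage one. With $k=1$, the cone $U$ can impose a known sign, or require that all ratios $\pi_j/\pi_l$ be close to one.

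**Example 2 (Common first stage).** Let $\pi_j=\xi_jq$, with known cluster weights $\xi_j>0$ and unknown $q\in\mathbf R^k$. If $J\ge2$, no cluster has leverage one.

**Example 3 (First stage explained by covariates).** Let $\pi_j=\Gamma x_j$, with observed nonzero $x_j\in\mathbf R^p$ and unknown $\Gamma$. Cluster $j$ has leverage one exactly when its hat value in a regression on $x_1,\dots,x_J$ is one.

### 3.3 Similar Tests

**Theorem 3.1.** *For a test $\varphi$ in (2), the following are equivalent.*

*(a) $\varphi$ has level $\alpha$, and its null rejection probability is $\alpha$ whenever $S$ and $D$ are independent.*

*(b) $\varphi$ is similar.*

*(c) $\operatorname{Av}_g\varphi(gs,d+gt)=\alpha$ for a.e. $(s,d,t)\in\mathbb S^3$.*

*Moreover, fix $\Delta$ and any prior under which the pairs $(\pi_j,\Omega_j)$ are independent over $j$. Let $f_j$ be the resulting marginal density of $S_j$. The sign-change test based on $\prod_jf_j(S_j)$ maximizes weighted average power among all similar tests.*

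**Remark 3.2.** The optimal test ignores $D$, however precise $D$ is. Suppose $k=1$, the $\Omega_j$ are equal, and the $\pi_j$ are i.i.d. $\mathcal N(m,v)$ with $\Delta m>0$. Then $\prod_jf_j(g_js_j)$ increases with $\sum_jg_js_j$. The one-sided wild bootstrap AR test is therefore optimal for all such $(\Delta,m,v,\Omega)$ simultaneously.

### 3.4 Efficiency under Strong Identification

A *rule* is an a.e. continuous Borel function $\psi:\mathbb S\times M\to[0,1]$ such that each $\psi(\cdot,\pi)$ is a sign-change test and $\psi(s,\lambda\pi)=\psi(s,\pi)$ for $\lambda>0$. It describes how one would test if the direction of $\pi$ were known. Both oracle tests are rules.

**Theorem 3.2.** *Suppose Assumption 1 holds, and let $\psi$ be a rule.*

*(i) If some sequence of tests is robust on $U$ and equivalent to $\psi$ at a.e. $\pi\in U$, then*
$$\operatorname{Av}_g\psi(gs,\pi+gt)=\alpha\tag{3}$$
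*for a.e. $(s,\pi,t)\in\mathbb S\times M\times L$ such that $\pi+gt\in U$ for all $g$.*

*(ii) Conversely, if (3) holds a.e. on $\mathbb S\times M\times L$, then a single test of level $\alpha$ is equivalent to $\psi$ at a.e. $\pi\in M$.*

**Theorem 3.3.** *Suppose Assumption 1 holds.*

*(i) Let $\alpha>2^{-J}$. A sequence of tests that is robust on $U$ and one-sided efficient at a.e. $\pi\in U$ exists if and only if no cluster has leverage one.*

*(ii) Let $\alpha>6\cdot2^{-J}$. A sequence of tests that is robust on $U$ and two-sided efficient at a.e. $\pi\in U$ exists if and only if at most one cluster has leverage one.*

*When such a sequence exists, it can be taken to be a single test of level $\alpha$ that is efficient at a.e. $\pi\in M$.*

**Remark 3.3.** The impossibility holds even if size is required only on $U$. The existence result gives size control even if the working model is false. In Example 1 there is thus no analogue of the LM or CLR test, even with one instrument, a known sign and nearly equal first stages. The condition in (ii) holds for $J\ge6$ at the 10% level and for $J\ge7$ at the 5% level.

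**Remark 3.4.** The obstacle is the unknown regression of $D_j$ on $S_j$. If it were known, one could insert its residual into an oracle test and obtain a similar and efficient test for every $M$. A pretest with a diverging threshold may be efficient at the particular rate $\lambda_n=\sqrt n$. The proof shows that any robust procedure must then fail for all sufficiently slow $\lambda_n\to\infty$, where the classical LM and CLR tests remain efficient.

For the power envelope, let $\nu=\prod_j\nu_j$, where $\nu_j$ is a probability density on an open convex set $V_j\subset L_j$. Put $V=\prod_jV_j$ and fix $\mu$. For $\theta\in M$, let $f_\theta$ be the density of $\mu(\theta+t)+N$ when $t\sim\nu$. Let $\psi^*_\theta$ be the sign-change test based on $f_\theta$, and let $\Pi^*(\theta)=\int\psi_\theta^*f_\theta$ be its power.

**Theorem 3.4.** *Suppose Assumption 1 holds.*

*(i) Let $\theta+V\subset U$. Let $\{\varphi_n\}$ be robust on $U$ and exact at $\theta+t$ for a.e. $t\in V$. For all sufficiently slow $\lambda_n\to\infty$,*
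$$\limsup_n\int\mathbb E_{\mu/\lambda_n,\lambda_n(\theta+t),I}\,\varphi_n\ \nu(t)\,dt\le\Pi^*(\theta).$$

*(ii) If $C\neq\{0\}$, a single test of level $\alpha$ is exact a.e. on $M$ and attains this bound at a.e. unit vector $\theta\in C$, for every $\lambda_n\to\infty$.*

*(iii) Let $k=1$, and let $\{\varphi_n\}$ be robust on $\mathbb S$ but not necessarily exact. If the $\pi_j$ are i.i.d. $\mathcal N(m,v)$ with $v>0$, and $\Omega=I$, then for every $\Delta$ the limit superior of its average power is at most $F_N\big(|m|\sqrt{J/v}-F_N^{-1}(1-\alpha)\big)$.*

**Remark 3.5.** The envelope $\Pi^*$ is the power available to a researcher who knows the shared part of the first stage exactly and has only the prior for the private part. It bounds two-sided tests as well, but we do not claim that it is sharp for power averaged over $\pm\mu$.

Part (iii) also covers conservative tests, such as $t$-tests on the cluster scores. With $m=0$, it gives average power at most $\alpha$, however large $v$ is. So power for arbitrary first-stage signs, which WZ establish for their studentized Wald test, is beyond every robust test at any fixed instrument strength.

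### 3.5 Distribution-Free and Bootstrap Inference

The construction for Theorem 3.2(ii) uses the normality of $D$. Call a test *distribution-free* if $\mathbb E\varphi(S,D)\le\alpha$ whenever the pairs $(S_j,D_j)$ are independent over $j$ and each $S_j$ is symmetric about zero. Let $J_s$ be the smallest number of nonzero blocks of a nonzero element of $M$.

**Theorem 3.5.** *Suppose Assumption 1 holds. A distribution-free test that is equivalent to $\psi^+$ at a.e. $\pi\in M$ exists if and only if $2^{1-J_s}\le\alpha$. The same condition is sufficient for $\psi^\pm$.*

In Example 2, $J_s=J$. In Example 3 with covariates in general position, $J_s=J-p+1$.

The tests built for Theorems 3.2(ii) and 3.5 are meant to settle existence. They give up power when the first stage is weak or far from $M$. The procedure of Section 2.3 is intended for use in (1). Let $\eta$ be the fraction of $\mathbf H$ consisting of those $g\ne-\iota$ for which the set in Step 2 is empty.

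**Theorem 3.6.** *(i) Under $\mathcal H_0$ and Assumption 2, $\limsup_n\mathbb P(\hat p\le\alpha)\le\alpha$.*

*(ii) Suppose $\varepsilon_n\to0$ and $\hat S$ converges in distribution to a nondegenerate normal vector with any mean. Suppose each $\hat w^A$ converges in probability, up to sign, to the same $w\in\mathbb S$, whose blocks are all nonzero. Let $p_w=\operatorname{Av}_g1\{|w^\top g\hat S|\ge|w^\top\hat S|\}$ be the oracle $p$-value. Then*
$$\mathbb P(p_w\le\hat p\le p_w+\eta)\to1 .$$

**Remark 3.6.** We have $\eta=0$ if $\mathcal A$ contains all singletons, or if $\mathbf H=\{g:g_1=1\}$ and $\{1\}\in\mathcal A$. Under strong identification in Example 2, any one cluster estimates the direction of $\pi$ consistently. The bootstrap $p$-value then equals the oracle $p$-value with probability tending to one. In IVQR, the role of $\pi$ is played by the density-weighted Jacobians of the cluster scores. In Example 3 with covariates in general position, one can take all sets of size $p$, which gives $\eta<\mathbb P(\mathrm{Binomial}(J,1/2)<p)$. We have not studied finite-sample power by simulation.

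## Appendix A. Proof of Theorem 3.1

The proofs use Lemmas G.1–G.4 and the following definition. Let $L=\prod_jL_j$ be any product of subspaces of $\mathbf R^k$, and let $V\subset L$ be open and convex. A measurable $\chi:\mathbb S\times L\to[0,1]$ is *balanced on $V$* if
$$\operatorname{Av}_g\chi(gs,u+gt)=\alpha$$
for a.e. $(s,u,t)\in\mathbb S\times L\times L$ such that $u+gt\in V$ for all $g$.

Throughout, $\mathcal Z\sim\mathcal N(0,\Sigma)$ with $\Sigma$ block diagonal and positive definite. The letter $B$ denotes a block diagonal linear map from $\mathbb S$ to $L$.

Take $L=V=\mathbb S$, so that (c) says that $\varphi$ is balanced. Clearly (b) implies (a).

Assume (a). For $\epsilon>0$, the pair $(\mathcal Z,t+B\mathcal Z+\epsilon N)$ has a null law in (2), and its two components are independent if $B=0$. Integrate the rejection probability against a smooth, compactly supported density $f(t)$ and let $\epsilon\to0$. The joint density converges in $L^1$, so $\varphi$ satisfies (G.1). Lemma G.2 gives (c).

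Assume (c). By Lemma G.3, $\mathbb E[\varphi\mid S]$ is a sign-change test under any null law, so $\mathbb E\varphi=\alpha$. This is (b).

Finally, under the stated prior the pairs $(S_j,D_j)$ are independent with positive densities. Lemma G.3 bounds the average power of every similar test by that of the stated sign-change test, which is itself similar. ∎

## Appendix B. Proof of Theorem 3.2

**Part (i).** For $\theta\in C$, let $V=\{t\in L:\theta+t\in U\}$. By Fubini's theorem, for a.e. $\theta$, equivalence holds at $\theta+t$ for a.e. $t\in V$. Equivalence to a rule implies exactness.

For the functions $\chi_n$ of Lemma G.4, equivalence also gives $\mathbb E|\chi_n(N',t)-\psi(N',\theta+t)|\to0$. Every weak-* limit point therefore equals $\psi(s,\theta+t)$ a.e. on $\mathbb S\times V$. It is balanced on $V$ by Lemma G.4. Integrating over $\theta$ gives (3).

**Part (ii).** Put $T=P_LD$. For a.e. $\vartheta\in C$, the function $(s,u)\mapsto\psi(s,\vartheta+u)$ is balanced on $L$. By Lemma G.3, under every null law,
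$$\mathbb E\,\psi(S,\vartheta+T)=\alpha\quad\text{for a.e. }\vartheta\in C.\tag{B.1}$$
If $C=\{0\}$, the test $\psi(S,T)$ is thus similar. It is equivalent to $\psi$ a.e., by homogeneity and a.e. continuity. Assume from now on that $C\ne\{0\}$.

*Step 1: the test.* Let $\hat\theta=P_CD$ and $R=\|D-P_MD\|$. For nonzero $\theta\in C$, let $\kappa_\theta$ be the law $\mathcal N(\theta,\|\theta\|I)$ on $C$. With a constant $b\ge2$ chosen below, define
$$\varphi=\Big(1-(b/\|\hat\theta\|)^{1/4}\Big)_+\,1\{R\le\|\hat\theta\|^{1/4}\}\int\psi(S,\vartheta+T)\,\kappa_{\hat\theta}(d\vartheta),$$
with $\varphi=0$ if $\hat\theta=0$.

For a.e. $\pi\in M$, we have $P_C\pi\ne0$, and $\psi$ is continuous at $(s,\pi)$ for a.e. $s$. Under $(\mu/\lambda_n,\lambda_n\pi,\Omega)$, the law of $S$ is fixed, $R=O_p(1)$, and $\hat\theta/\lambda_n\to P_C\pi$ in probability. So the first two factors of $\varphi$ tend to one. For $\vartheta\sim\kappa_{\hat\theta}$ we have $(\vartheta+T)/\lambda_n\to\pi$ in probability. This proves equivalence at $\pi$.

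*Step 2: two bounds.* Fix any null law, with $\pi\in\mathbb S$ arbitrary. Put $\theta=\mathbb E\hat\theta$, $\rho=\|\theta\|$ and $\sigma^2=\mathbb E\|\hat\theta-\theta\|^2>0$. There is a constant $K$, depending only on $M$, such that
$$\mathbb E\int\psi(S,\vartheta+T)\kappa_{\hat\theta}(d\vartheta)\le\alpha+K\sigma\rho^{-1/2}\quad\text{if }\rho\ge1,\tag{B.2}$$
$$\mathbb P(R\le r)\le Kr/\sigma\quad\text{for all }r>0.\tag{B.3}$$

For (B.2), change first the mean and then the variance of $\kappa_\theta$. The total variation distance between $\kappa_{\hat\theta}$ and $\kappa_\theta$ is then seen to be at most a constant times $\|\hat\theta-\theta\|(\rho^{-1/2}+\rho^{-1})$. Now integrate (B.1) against $\kappa_\theta$.

For (B.3), let $\bar D=D-T$. Its blocks are independent, $\hat\theta=P_C\bar D$, and $R=\|P_{M^\perp}\bar D\|$. The trace of its covariance is at least $\sigma^2$. Hence that covariance has a unit eigenvector $e\in L^\perp$, supported on one block, with eigenvalue at least $\sigma^2/(kJ)$.

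Write $\bar D=\zeta e+\bar D'$, where $\zeta=e^\top\bar D$ is independent of $\bar D'$. A unit vector in $L^\perp$ that is supported on one block is not in $M$, by the definition of $L$. By compactness, $\|P_{M^\perp}e\|\ge c>0$ for all such vectors. Given $\bar D'$, the event $R\le r$ therefore confines $\zeta$ to an interval of length at most $2r/c$. This proves (B.3).

*Step 3: size.* Choose $\ell$, independently of $b$, so large that $K/\ell+K(2/\alpha)^{1/4}\ell^{-3/4}\le\alpha/2$.

Suppose first that $\sigma\ge\ell(b+\rho)^{1/4}$. By Markov's inequality, $\|\hat\theta\|\le\rho+2\sigma/\alpha$ with probability at least $1-\alpha/2$. By (B.3),
$$\mathbb E\varphi\le\alpha/2+K(\rho+2\sigma/\alpha)^{1/4}/\sigma\le\alpha .$$

Suppose next that $\sigma<\ell(b+\rho)^{1/4}$. The event $\mathcal E=\{\|\hat\theta-\theta\|\le(b+\rho)/4\}$ fails with probability at most $4\ell(b+\rho)^{-3/4}$.

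If $\rho\le b/2$, then $\|\hat\theta\|<b$ and $\varphi=0$ on $\mathcal E$. Hence $\mathbb E\varphi\le4\ell b^{-3/4}$.

If $\rho>b/2$, then $\sigma\le2\ell\rho^{1/4}$, and $\|\hat\theta\|\le2\rho$ on $\mathcal E$. By (B.2),
$$\mathbb E\varphi\le\big(1-(b/(2\rho))^{1/4}\big)\alpha+2K\ell\rho^{-1/4}+4\ell\rho^{-3/4}\le\alpha-\rho^{-1/4}\big[\alpha(b/2)^{1/4}-2K\ell-4\ell\big].$$
Both bounds are at most $\alpha$ once $b$ is large enough, depending only on $M$ and $\alpha$. ∎

## Appendix C. Proof of Theorem 3.3

**Sufficiency.** If $L=\{0\}$, every rule satisfies (3). Suppose only cluster 1 has leverage one. Then $\pi+gt$ depends on $g$ only through $g_1$. Since $\psi^\pm(-s,\pi)=\psi^\pm(s,\pi)$, each value of $g_1$ contributes $\alpha/2$ to the average in (3). Theorem 3.2(ii) applies in both cases, and equivalence to an oracle test implies efficiency.

**Necessity.** Relabel so that the clusters in $Q$ have leverage one, where $Q=\{1\}$ in (i) and $Q=\{1,2\}$ in (ii). Let $\psi$ be the corresponding oracle test. Suppose a robust and efficient sequence exists.

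*Step 1: the oracle test would be balanced.* By Fubini's theorem, we can choose $\theta\in U$ and a ball $V\subset L$ about zero with these properties: $\theta+V\subset U$, all blocks of $\theta+t$ are nonzero for $t\in V$, and efficiency holds at $\theta+t$ for a.e. $t\in V$.

Let $\chi$ be a limit point from Lemma G.4. It is balanced on $V$, and $\chi(\cdot,t)$ is a sign-change test for a.e. $t\in V$. Apply (G.3) with every density on $V$. This shows that, for a.e. $t$, the test $\chi(\cdot,t)$ has the oracle's power at $\mu=1$ in (i), and its average power at $\mu=\pm1$ in (ii).

By the uniqueness in Lemma G.1, $\psi(s,\theta+t)$ equals $\chi(s,t)$ a.e. in (i), and equals $[\chi(s,t)+\chi(-s,t)]/2$ a.e. in (ii). In either case, $(s,t)\mapsto\psi(s,\theta+t)$ is balanced on $V$.

*Step 2: a difference equation.* Let $q$ be the sign-change test on $\mathbf R^J$ based on $\sum_jx_j$ in (i), and on $|\sum_jx_j|$ in (ii). Then $\psi(s,\pi)=q(\pi_1^\top s_1,\dots,\pi_J^\top s_J)$.

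Call $x\in\mathbf R^J$ *generic* if the $2^J$ sums $\sum_jg_jx_j$ are distinct. The function $q$ is locally constant at generic points. The balance identity therefore holds at every configuration for which all $2^J$ arguments of $q$ are generic.

Choose $z_j\in\mathbf R^k$ with $\theta_j^\top z_j=1$, and with $z_j$ not orthogonal to $L_j$ for $j\in Q$. For small $\epsilon>0$, choose $t\in V$ with $t_j^\top z_j=\epsilon$ for $j\in Q$ and $t_j=0$ otherwise. For $y\in(0,\infty)^J$, put $s_j=y_jz_j$. Then $\psi(gs,\theta+gt)=q(gy^g)$, where $y_j^g=(1+g_j\epsilon)y_j$ for $j\in Q$ and $y^g_j=y_j$ otherwise.

Put $m_A(y)=\operatorname{Av}_gg_Aq(gy)$, so that $q(gy)=\sum_{A\subset[J]}g_Am_A(y)$. When all $y^g$ are generic, balance reads
$$\sum_A\operatorname{Av}_gg_Am_A(y^g)=\alpha .$$
The term $A=\emptyset$ equals $\alpha$. Terms with $A\not\subset Q$ vanish, because $y^g$ depends only on the signs in $Q$. In (ii), the singleton terms vanish because $q$ is even. Hence
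$$\operatorname{Av}_gg_Q\,m_Q(y^g)=0.\tag{C.1}$$

Let $a=(1+\epsilon)/(1-\epsilon)$. Fix a $y$ that remains generic when the coordinates in $Q$ are multiplied by arbitrary integer powers of $a$. Almost every $y$ has this property. Equation (C.1) says that, on this lattice, the first difference of $m_Q$ vanishes in (i), and its mixed second difference vanishes in (ii).

*Step 3: contradiction in (i).* For every integer $l$, $m_Q$ takes the same value when $y_1$ is multiplied by $a^l$ as when it is multiplied by $a^{-l}$. Let $l$ be large.

In the first case, all patterns with $g_1=1$ outrank all others. Since $\alpha\le1/2$, we get $m_Q=\alpha$. In the second case, the patterns are ranked in consecutive pairs that differ only in $g_1$. Fully rejected pairs cancel, so $|m_Q|\le2^{-J}$. This contradicts $\alpha>2^{-J}$.

*Step 4: contradiction in (ii).* Here $J\ge4$. Let $m^{\pm\pm}$ denote the four values of $m_Q$ at $(a^{\pm l}y_1,a^{\pm l}y_2,y_3,\dots,y_J)$. Summing the mixed differences gives
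$$m^{++}=m^{+-}+m^{-+}-m^{--}.$$
Let $l$ be large, and identify $g$ with $-g$, so that each class has mass $2^{1-J}$.

For $m^{++}$, the classes with $g_1=g_2$ outrank all others, so $m^{++}=\alpha$. For $m^{+-}$ and $m^{-+}$, the classes are ranked in consecutive pairs with opposite values of $g_1g_2$. For $m^{--}$, they are ranked in consecutive groups of four, along which $g_1g_2$ equals $1,-1,-1,1$.

Each of the last three quantities is therefore at most $2^{1-J}$ in absolute value. So $\alpha\le6\cdot2^{-J}$, a contradiction. ∎

## Appendix D. Proof of Theorem 3.4

**Part (i).** Pass to a subsequence along which the limit superior is attained and the functions $\chi_n$ of Lemma G.4 converge weak-* to some $\chi$. By (G.3), the limit equals $\mathbb E\chi(S,T)$, where $T\sim\nu$ and $S=\mu(\theta+T)+N'$. The pairs $(S_j,T_j)$ are independent over $j$, and $\chi$ is balanced on $V$. Lemma G.3 gives the bound.

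**Part (ii).** Define $\psi(s,\pi)=\psi^*_{P_C\pi/\|P_C\pi\|}(s)$, with $\psi=\alpha$ when $P_C\pi=0$. Each difference $f_{\theta/\|\theta\|}(gs)-f_{\theta/\|\theta\|}(hs)$ is real analytic on $\mathbb S\times(C\setminus\{0\})$, because $f_\theta$ is a Gaussian convolution. On each connected component, it vanishes either identically or only on a closed null set. So $\psi$ is a.e. continuous and is a rule.

This rule satisfies (3), since $P_C(\pi+gt)=P_C\pi$. Apply Theorem 3.2(ii). The set of $\pi$ at which equivalence holds is a cone of full measure in $M$. It therefore contains $\theta+t$ for a.e. unit $\theta\in C$ and a.e. $t\in L$. Dominated convergence completes the proof.

**Part (iii).** After integrating out $\pi$, the pairs $(S_j,D_j)$ are i.i.d. Gaussian with $S_j\sim\mathcal N(\Delta m,1+\Delta^2v)$. Keep the conditional law of $D_j$ given $S_j$, and set the mean of $S_j$ to zero. The result is a fixed null law in (2), and the likelihood ratio depends on $S$ only.

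By the Neyman–Pearson lemma, the limit superior of power is at most $F_N(\delta-F_N^{-1}(1-\alpha))$, where
$$\delta=\sqrt J\,|\Delta m|/\sqrt{1+\Delta^2v}\le|m|\sqrt{J/v}.\qquad∎$$

## Appendix E. Proof of Theorem 3.5

**Step 1: mirror samples.** Suppose the pairs $(S_j,Y_j)$ are independent over $j$ and each $S_j$ is symmetric. Given $S_j=s_j$, draw $Y_j'$ from the conditional law of $Y_j$ given $S_j=-s_j$, separately in each cluster. Put $Y_j^g=Y_j$ if $g_j=1$, and $Y^g_j=Y_j'$ otherwise. Then
$$(gS,Y^g)\overset d=(S,Y)\quad\text{for every }g\in\mathbf G.\tag{E.1}$$
Taking $Y=D$ shows that $\varphi$ is distribution-free if
$$\operatorname{Av}_g\varphi(gs,d+gt)\le\alpha\quad\text{for all }s,d,t\in\mathbb S.\tag{E.2}$$
The converse follows by giving $(S_j,D_j)$ the uniform law on the points $(s_j,d_j+t_j)$ and $(-s_j,d_j-t_j)$.

**Step 2: necessity.** Take $v\in M$ whose nonzero blocks form a set $A$ with $|A|=J_s$. Choose $\pi\in M$ close to $v$ such that equivalence holds at both $\pi$ and $\pi-2v$.

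Apply (E.2) with $s=N'$, $d=\lambda(\pi-v)+N$ and $t=\lambda v$. Discard the terms in which $g$ is not constant on $A$, and let $\lambda\to\infty$. For a.e. $s$,
$$\operatorname{Av}_g1\{g=1\text{ on }A\}\psi^+(gs,\pi)+\operatorname{Av}_g1\{g=-1\text{ on }A\}\psi^+(gs,\pi-2v)\le\alpha .$$
For $(s,\pi)$ near $(v,v)$, the patterns retained in each average outrank all others. Each average then equals $\min(\alpha,2^{-J_s})$. Thus $2\min(\alpha,2^{-J_s})\le\alpha$, which forces $2^{1-J_s}\le\alpha$.

**Step 3: sufficiency.** Let $\psi$ be either oracle test. Put $R(d)=\|d-P_Md\|$ and $r(d)=\|P_Md\|^{1/2}$. By compactness, there is $c\in(0,1]$ such that $R(e)\ge c\|e\|$ whenever $e$ has fewer than $J_s$ nonzero blocks. With $K=6\sqrt J/c^2$, define
$$\varphi(s,d)=1\{R(d)\le r(d)\}\,\inf\big\{\psi(s,w):\ w\in M,\ \|w-P_Md\|\le K(r(d)+K)\big\}.$$
This function is semialgebraic, hence measurable.

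If all blocks of $\pi\in M$ are nonzero, then $\psi$ is locally constant at $(s,\pi)$ for a.e. $s$. Along $\lambda_n\pi$, we have $R(D)=O_p(1)$, and $r(D)$ is of exact order $\lambda_n^{1/2}$. Hence $\varphi$ is equivalent to $\psi$ at $\pi$.

To verify (E.2), write $d^g=d+gt$. Let $\mathbf F=\{g:R(d^g)\le r(d^g)\}$, which we may assume nonempty. Let $h$ maximize $r(d^g)$ over $\mathbf F$, and put $r_0=r(d^h)$. Then $R(d^g-d^{g'})\le2r_0$ for all $g,g'\in\mathbf F$. Call cluster $j$ *far* if $\|t_j\|>r_0/c$.

Suppose at least $J_s-1$ clusters are far, and select $J_s-1$ of them. If distinct $g,g'$ differ only on the selected clusters, then $R(d^g-d^{g'})\ge c\|d^g-d^{g'}\|>2r_0$. They cannot both belong to $\mathbf F$. As in the Singleton bound for codes, $|\mathbf F|\le2^{J-J_s+1}\le\alpha2^J$. So (E.2) holds.

Otherwise, for $g\in\mathbf F$, split $d^g-d^h=e+e'$ into its far blocks and the rest. Then $\|e'\|\le2\sqrt Jr_0/c$ and $c\|e\|\le R(e)\le2r_0+\|e'\|$. It follows that $\|P_Md^g-P_Md^h\|\le Kr_0$.

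This gives $r_0^2\le r(d^g)^2+Kr_0$, and hence $r_0\le r(d^g)+K$. So $w=P_Md^h$ is admissible in the infimum at $d^g$. Therefore $\varphi(gs,d^g)\le\psi(gs,P_Md^h)$ for all $g$, and averaging gives (E.2). ∎

## Appendix F. Proof of Theorem 3.6

**Part (i).** Let $p(s,Y)$ be the $p$-value computed from scores $s$, weights based on data $Y$, and zero tolerance. Each finite $LM^*(g)$ is 1-Lipschitz in the scores. With probability tending to one, $2\|\hat S-\mathcal Z_n\|\le\varepsilon_n\|\hat S\|$, and on that event $\hat p\ge p(\mathcal Z_n,Y_n)$.

Form the mirror samples $x^h=(h\mathcal Z_n,Y_n^h)$, $h\in\mathbf H$, as in (E.1). Let $T_h$ be the value of $LM^*(\iota)$ at $x^h$.

If $g=1$ on $A$, then $x^h$ and $x^{gh}$ contain the same data on $A$ and yield the same $\hat w^A$. So $LM^*(g)$ at $x^h$ is a minimum over some of the terms that define $T_{gh}$, and is at least $T_{gh}$. Since $\mathbf H$ is a group,
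$$p(x^h)\ge|\mathbf H|^{-1}\#\{h'\in\mathbf H:T_{h'}\ge T_h\}.$$
The right side is at most $\alpha$ for at most $\alpha|\mathbf H|$ values of $h$. All the $x^h$ have the same law, so $\mathbb P(p(\mathcal Z_n,Y_n)\le\alpha)\le\alpha$.

**Part (ii).** Whenever the set in Step 2 is nonempty, $LM^*(g)=|w^\top g\hat S|+o_p(1)$. For $g\ne\pm\iota$, the limit law of $|w^\top g\hat S|-|w^\top\hat S|$ has no atom at zero, because all blocks of $w$ are nonzero. For such $g$ with a nonempty set, the indicators in $\hat p$ and $p_w$ therefore agree with probability tending to one.

Both $p$-values count $\iota$, and both count $-\iota$ if it belongs to $\mathbf H$. The remaining patterns have mass $\eta$ and are all counted by $\hat p$. Finally, $p_w$ is unchanged if its average is restricted to $\{g:g_1=1\}$. ∎

## Appendix G. Technical Lemmas

The first lemma is classical.

**Lemma G.1.** *(i) Suppose $h$ has polynomial growth, $h(gs)=h(s)$ for all $g$, and $\mathbb Eh(\mathcal Z)=0$ for all $\Sigma$. Then $h=0$ a.e. In particular, a test based on $S$ is similar if and only if it is a sign-change test.*

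*(ii) For any density $f$, the sign-change test based on $f$ maximizes $\int\psi f$ among sign-change tests. If all blocks of $\pi$ are nonzero and $\mu>0$, then $\psi^+(\cdot,\pi)$ is the a.e. unique maximizer of power against $\mathcal N(\mu\pi,I)$. Moreover, $\psi^\pm(\cdot,\pi)$ maximizes average power at $\pm\mu$, and every maximizer $\psi$ satisfies $[\psi(s)+\psi(-s)]/2=\psi^\pm(s,\pi)$ a.e.*

*Proof.* (i) The function $h$ depends only on $(s_js_j^\top)_{j\in[J]}$. This is the natural statistic of an exponential family whose parameter set has nonempty interior. Such a statistic is complete (Lehmann and Romano, 2005, Theorem 4.3.1). For the second claim, take $h(s)=\operatorname{Av}_g\psi(gs)-\alpha$.

(ii) Write $\int\psi f=\int\operatorname{Av}_g[\psi(gs)f(gs)]\,ds$ and maximize for each $s$. In the two Gaussian cases, $f(gs)$ is proportional, as a function of $g$, to $\exp(\mu\pi^\top gs)$ and to $\cosh(\mu\pi^\top gs)$. For a.e. $s$ there are no ties, except between $g$ and $-g$ in the second case. ∎

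The next lemma is the source of the impossibility results. Averaging over the signs of the endogeneity restores exact size, so a valid test cannot be conservative for any one choice of those signs.

**Lemma G.2.** *Let $V\subset L$ be open and convex, and let $\chi:\mathbb S\times L\to[0,1]$ be measurable. Suppose that for all $\Sigma$, all $B$ and all probability densities $f\in C_c^\infty(V)$,*
$$F(B):=\int\mathbb E\,\chi(\mathcal Z,t+B\mathcal Z)f(t)\,dt\le\alpha,\quad\text{with equality if }B=0.\tag{G.1}$$
*Then $\chi(\cdot,t)$ is a sign-change test for a.e. $t\in V$, and $\chi$ is balanced on $V$.*

*Proof.* For $A\subset[J]$, put $\chi_A(s,u)=\operatorname{Av}_gg_A\chi(gs,u)$. Then
$$\chi_A(gs,u)=g_A\chi_A(s,u),\qquad\chi(gs,u)=\sum_Ag_A\chi_A(s,u).$$

*Step 1.* Apply Lemma G.1(i) to $\int\chi_\emptyset(s,u)f(u)\,du-\alpha$, using the equality at $B=0$. Since $f$ is arbitrary, $\chi_\emptyset=\alpha$ a.e. on $\mathbb S\times V$. This is the first claim.

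*Step 2.* We have $F(B)=\int\mathbb E[\chi(\mathcal Z,u)f(u-B\mathcal Z)]\,du$, which is infinitely differentiable in $B$. Choose $\delta>0$ such that the $\delta$-neighborhood of the support of $f$ lies in $V$. Let $gB$ have blocks $g_jB_j$. Because $g\mathcal Z\overset d=\mathcal Z$,
$$\operatorname{Av}_gF(gB)=\int\mathbb E[\chi_\emptyset(\mathcal Z,u)f(u-B\mathcal Z)]\,du\ge\alpha\,\mathbb P(\|B\mathcal Z\|<\delta).$$
Every $F(gB)$ is at most $\alpha$. Hence
$$0\le\alpha-F(B)\le2^J\,\mathbb P(\|B\mathcal Z\|\ge\delta).$$
As $B\to0$, the right side vanishes faster than any power of $\|B\|$. So all derivatives of $F$ of positive order vanish at $B=0$.

*Step 3.* Fix a nonempty $A$ and vectors $v_j\in L_j$ for $j\in A$. Let $\partial_A=\prod_{j\in A}\partial_{v_j}$, where $\partial_{v_j}$ differentiates in block $j$ of $u$ along $v_j$. Take $B_js_j=b_js_{j,1}v_j$ for $j\in A$, where $s_{j,1}$ is the first entry of $s_j$, and take $B_j=0$ otherwise.

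Differentiate $F$ once in each $b_j$ at zero, and use the symmetry of $\mathcal Z$. This gives
$$\mathbb E\Big[\prod_{j\in A}\mathcal Z_{j,1}\int\chi_A(\mathcal Z,u)\,\partial_Af(u)\,du\Big]=0\quad\text{for all }\Sigma .$$
The expression in brackets is invariant under sign changes, so it vanishes a.e. by Lemma G.1(i). Probability densities span $C_c^\infty(V)$. Therefore, in the sense of distributions,
$$\partial_A\chi_A=0\quad\text{on }\mathbb S\times V.\tag{G.2}$$

*Step 4.* Let $\chi^\epsilon$ be the convolution of $\chi$ with a smooth radial probability density supported in the $\epsilon$-ball of $\mathbb S\times L$. Convolution commutes with $\chi\mapsto\chi_A$.

Suppose all the points $u+gt$ lie in $V$. Their convex hull is a compact subset of $V$. For small $\epsilon$, both $\chi_\emptyset^\epsilon=\alpha$ and (G.2) for $\chi^\epsilon$ hold pointwise over this hull. Now
$$\operatorname{Av}_g\chi^\epsilon(gs,u+gt)=\alpha+\sum_{A\ne\emptyset}\operatorname{Av}_gg_A\chi_A^\epsilon(s,u+gt).$$
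In the term for $A$, fix the signs outside $A$. The sum over the signs in $A$ is the integral over $[-1,1]^A$ of $\partial_A\chi_A^\epsilon$, taken with $v_j=t_j$. It is therefore zero.

Finally, $\chi^\epsilon\to\chi$ a.e. Each map $(s,u,t)\mapsto(gs,u+gt)$ is a linear surjection, so it pulls null sets back to null sets. Letting $\epsilon\to0$ proves that $\chi$ is balanced. ∎

**Lemma G.3.** *Let $\chi$ be balanced on $V=\prod_jV_j$. Let the pairs $(S_j,T_j)$ be independent over $j$, with densities on $\mathbf R^k\times V_j$, and let $S$ have a positive density $f$. Then $\bar\chi(s)=\mathbb E[\chi(S,T)\mid S=s]$ is a sign-change test. Consequently, $\mathbb E\chi(S,T)$ is at most the power against $f$ of the sign-change test based on $f$.*

*Proof.* Fix $s$. For all $j$, draw $T_j^+$ and $T_j^-$ independently from the conditional laws of $T_j$ given $S_j=s_j$ and given $S_j=-s_j$. Put $u=(T^++T^-)/2$ and $t=(T^+-T^-)/2$.

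Then $u+gt$ lies in $V$ and has the conditional law of $T$ given $S=gs$. Since $(u,t)$ has a density, for a.e. $s$,
$$\operatorname{Av}_g\bar\chi(gs)=\mathbb E\operatorname{Av}_g\chi(gs,u+gt)=\alpha .$$
The last claim follows from Lemma G.1(ii). ∎

**Lemma G.4.** *Suppose Assumption 1 holds and $\{\varphi_n\}$ is robust on $U$. There is $\bar\lambda_n\to\infty$ with the following property. Let $\lambda_n\to\infty$ with $\lambda_n\le\bar\lambda_n$. Let $\theta\in M$, let $V\subset L$ be open and convex with $\theta+V\subset U$, and suppose $\{\varphi_n\}$ is exact at $\theta+t$ for a.e. $t\in V$. Put*
$$\chi_n(s,t)=\mathbb E\,\varphi_n(s,\lambda_n(\theta+t)+N).$$
*Every subsequence of $\{\chi_n\}$ has a further subsequence that converges weak-\* in $L^\infty(\mathbb S\times L)$. Its limit $\chi$ satisfies the conclusions of Lemma G.2. Along it, for every $\mu$ and every density $f$ on $V$,*
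$$\int\mathbb E_{\mu/\lambda_n,\lambda_n(\theta+t),I}\,\varphi_n\ f(t)\,dt\to\int\mathbb E\,\chi(\mu(\theta+t)+N',t)f(t)\,dt.\tag{G.3}$$

*Proof.* For $\pi\in U$ and $\lambda>0$, the pair $(\mathcal Z,\lambda(\pi+B\mathcal Z)+N)$ has a null law in (2) with first stage $\lambda\pi\in U$. Let $U_m$ be compact sets increasing to $U$. Let $\mathcal K_m$ be the set of these laws with
$$1\le\lambda\le m,\qquad\pi\in U_m,\qquad\|B\|\le m,\qquad m^{-1}I\le\Sigma\le mI .$$
This set is compact in total variation. Robustness on finite nets therefore gives $\limsup_n\sup_{\mathcal K_m}\mathbb E\varphi_n\le\alpha$ for each $m$. By a diagonal argument, there are integers $\bar\lambda_n\to\infty$ with $\limsup_n\sup_{\mathcal K_{\bar\lambda_n}}\mathbb E\varphi_n\le\alpha$.

It follows that $\limsup_n\mathbb E\chi_n(\mathcal Z,t+B\mathcal Z)\le\alpha$ for all $t\in V$, all $B$ and all $\Sigma$. For $B=0$ and a.e. $t\in V$, the limit equals $\alpha$ by exactness.

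The $\chi_n$ take values in $[0,1]$, and $L^1(\mathbb S\times L)$ is separable. So weak-* convergent subsequences exist, and their limits take values in $[0,1]$. The integral in (G.1), evaluated at $\chi_n$, and the left side of (G.3) are both integrals of $\chi_n$ against fixed probability densities on $\mathbb S\times L$. They converge to the corresponding integrals of $\chi$.

This proves (G.3). By Fatou's lemma and dominated convergence, it also proves (G.1) for $\chi$, so Lemma G.2 applies. ∎

## References

Abadie, A., J. Gu and S. Shen (2024). Instrumental variable estimation with first-stage heterogeneity. *Journal of Econometrics* 240.

Andrews, D. W. K. and P. Guggenberger (2019). Identification- and singularity-robust inference for moment condition models. *Quantitative Economics* 10.

Andrews, D. W. K., M. J. Moreira and J. H. Stock (2006). Optimal two-sided invariant similar tests for instrumental variables regression. *Econometrica* 74.

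Andrews, I. and A. Mikusheva (2016). Conditional inference with a functional nuisance parameter. *Econometrica* 84.

Angrist, J. D. and A. B. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13.

Barber, R. F., E. J. Candès, A. Ramdas and R. J. Tibshirani (2021). Predictive inference with the jackknife+. *Annals of Statistics* 49.

Baumeler, Ä. and S. Wolf (2016). The space of logically consistent classical processes without causal order. *New Journal of Physics* 18.

Boot, T. and J. W. Ligtenberg (2023). Identification- and many instrument-robust inference via invariant moment conditions. arXiv:2303.07822.

Canay, I. A., J. P. Romano and A. M. Shaikh (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85.

Canay, I. A., A. Santos and A. M. Shaikh (2021). The wild bootstrap with a "small" number of "large" clusters. *Review of Economics and Statistics* 103.

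Chernozhukov, V. and C. Hansen (2006). Instrumental quantile regression inference for structural and treatment effect models. *Journal of Econometrics* 132.

Dwork, C. and J. Lei (2009). Differential privacy and robust statistics. *Proceedings of the 41st ACM Symposium on Theory of Computing*.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Annals of Statistics* 52.

Ibragimov, R. and U. K. Müller (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28.

Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. *Econometrica* 73.

Kojevnikov, D. and K. Song (2023). Some impossibility results for inference with cluster dependence with large clusters. arXiv:2109.03971.

Lehmann, E. L. and J. P. Romano (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

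Lehmann, E. L. and C. Stein (1949). On the theory of some non-parametric hypotheses. *Annals of Mathematical Statistics* 20.

Ligtenberg, J. W. (2023). Inference in clustered IV models with many and weak instruments. arXiv:2306.08559.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71.

Moreira, M. J. (2009). Tests with correct size when instruments can be arbitrarily weak. *Journal of Econometrics* 152.

Tuvaandorj, P. (2021). Robust permutation tests in linear instrumental variables regression. arXiv:2111.13774.

Wang, W. and Y. Zhang (2024a). Wild bootstrap inference for instrumental variables regressions with weak and few clusters. *Journal of Econometrics* 241. arXiv:2108.13707.

Wang, W. and Y. Zhang (2024b). Gradient wild bootstrap for instrumental variable quantile regressions with weak and few clusters. arXiv:2408.10686.
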